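# A SHORT PROOF OF CONVERGENCE FOR FINITE-DIMENSIONAL REGULARIZATION OF CONVEX VECTOR OPTIMIZATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy and Buong studied a regularized Galerkin method for finitely many Gâteaux differentiable convex functionals with a common minimizer. Their space is reflexive and strictly convex, with a strictly convex dual and the Kadec–Klee property. Their main theorem says that the method converges to the common minimizer of least norm when the regularization parameter tends to zero and the data and projection errors are of smaller order. This paper derives the theorem from one inequality, with no induction over the functionals and without two estimates used in the original proof. Their results on parameter choice and, under a source condition and local assumptions, on convergence rates also follow. A variant for convex inequality constraints is given.

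## 1. INTRODUCTION

Throughout, $X$ is a real reflexive Banach space, and both $X$ and its dual $X^*$ are strictly convex. The space $X$ has the Kadec–Klee property: $y_k\rightharpoonup y$ and $\|y_k\|\to\|y\|$ together give $y_k\to y$. The normalized duality mapping $U:X\to X^*$ is the Gâteaux derivative of the convex functional $\frac12\|\cdot\|^2$, and so it is monotone.

Let $\varphi_0,\dots,\varphi_N:X\to\mathbb R$ be convex and weakly lower semicontinuous, with Gâteaux derivatives $A_0,\dots,A_N$. Suppose that the set
$$Q=\{y\in X:\ \varphi_j(y)=\inf_X\varphi_j,\ \ j=0,\dots,N\}$$
is nonempty. Being closed and convex, it has exactly one element $u$ of least norm. The data are monotone hemicontinuous operators $A_j^h:X\to X^*$ with
$$\|A_j^h(y)-A_j(y)\|\le h\,g(\|y\|),\qquad y\in X, \tag{1.1}$$
where $g\ge0$ is bounded on bounded sets.

In [2], Buong regularized this problem by means of the monotone operator
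$$T=\sum_{j=0}^N\alpha^{\lambda_j}A_j^h+\alpha U,\qquad \alpha>0,\quad 0=\lambda_0<\lambda_1<\dots<\lambda_N<1 .$$
In [9], Thuy and Buong discretized it with bounded linear projections $P_n$ onto finite-dimensional subspaces $X_n$. Their approximation $x^h_{\alpha,n}\in X_n$ solves $P_n^*TP_n(x)=0$, that is,
$$\langle T(x^h_{\alpha,n}),y\rangle=0\qquad\text{for all } y\in X_n. \tag{1.2}$$
The solution exists and is unique because $T$ is hemicontinuous, coercive and strictly monotone (see [10]). Put $\gamma_n(y)=\|y-P_ny\|$.

Theorem 1 of [9] states that $x^h_{\alpha,n}\to u$ when $\alpha$, $h/\alpha$ and $\gamma_n(y)/\alpha$, $y\in Q$, tend to zero. The proof there shows by Minty's argument that a weak limit minimizes $\varphi_0$. It then treats $\varphi_1,\dots,\varphi_N$ by induction, passing to the limit in a new variational inequality at each step. Another Minty argument identifies the limit with $u$. Along the way it uses
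$$\langle U(y)-U(y'),y-y'\rangle\ge m\|y-y'\|^s,\qquad m>0,\ s\ge2, \tag{1.3}$$
for all $y,y'\in X$, and
$$\|A_j(P_ny)-A_j(y)\|\le K(y)\,\gamma_n(y),\qquad y\in Q. \tag{1.4}$$

The aim here is a proof that needs no induction, no Minty argument, and neither (1.3) nor (1.4). Its model is the classical convergence proof for Tikhonov's method, which compares the values of the regularized functional at its minimizer and at a test point. The closest version I know is that of Pöschl, Resmerita and Scherzer [8, Theorem 2.4].

Two things prevent a direct use of that argument. The operators $A_j^h$ need not be gradients, so (1.2) is not a minimization problem. Also, $g$ may grow arbitrarily fast, so (1.1) is useless at a solution not yet known to be bounded. Both difficulties disappear if the comparison is made at a point between $P_nu$ and $x^h_{\alpha,n}$, within distance one of $P_nu$. Shortening a segment in this way is a known device for minimizers of convex functions in statistics (see [6]). It is applied below to a monotone equation.

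Among related works, [3] studies parameter choice for systems with potential monotone operators, and [1, Lemma 2.1] replaces a system of inverse uniformly accretive equations by their sum. No result of these papers is used here. Apart from elementary convexity and weak compactness, the convergence proof needs one textbook fact [5, Chapter I, §2]:

**(L)** *A finite, lower semicontinuous convex functional on a Banach space is locally Lipschitz.*

Limits are taken along an arbitrary sequence of triples $(h,\alpha,n)$, whose index is suppressed. Estimates are asserted from some index on, and $C$ denotes constants independent of the index.

## 2. MAIN RESULT

Subtracting constants, we may assume that $\inf_X\varphi_j=0$ for all $j$. Set
$$\Phi=\sum_{j=0}^N\varphi_j,\qquad F=\sum_{j=0}^N\alpha^{\lambda_j}\varphi_j+\frac\alpha2\|\cdot\|^2 .$$
Then $\Phi\ge0$, and $Q$ is the zero set of $\Phi$.

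**Theorem 1.** *If $\alpha\to0$, $h/\alpha\to0$ and $\gamma_n(u)/\alpha\to0$, then $\|x^h_{\alpha,n}-u\|\to0$. Conditions (1.3) and (1.4) are not assumed.*

*Proof.* Write $x=x^h_{\alpha,n}$ and $v=P_nu$, so that $v\to u$. Put
$$w=v+\frac{x-v}{\max\{1,\|x-v\|\}} .$$
Then $\|w-v\|=\min\{1,\|x-v\|\}$, so $w$ is bounded. Since $w$ lies on the segment $[v,x]$, the monotonicity of $T$ and (1.2) give $\langle T(w),x-v\rangle\le\langle T(x),x-v\rangle=0$. Hence $\langle T(w),w-v\rangle\le0$. By the convexity of $F$ and (1.1),
$$F(w)-F(v)\le\langle F'(w),w-v\rangle\le\langle F'(w)-T(w),w-v\rangle\le Ch\|w-v\|. \tag{2.1}$$
We have $\alpha^{\lambda_N}\le\alpha^{\lambda_j}\le1$, and $\Phi(v)\le C\gamma_n(u)$ by (L). Dividing (2.1) by $\alpha$ therefore gives
$$\frac{\Phi(w)}{\alpha^{1-\lambda_N}}+\frac12\|w\|^2\le\frac12\|v\|^2+C\,\frac{h+\gamma_n(u)}{\alpha}\longrightarrow\frac12\|u\|^2. \tag{2.2}$$
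Thus $\Phi(w)\to0$ and $\limsup\|w\|\le\|u\|$. By weak lower semicontinuity, every weak subsequential limit of $w$ lies in $Q$ and has norm at most $\|u\|$, so it equals $u$. By reflexivity $w\rightharpoonup u$, and then $\|w\|\to\|u\|$. The Kadec–Klee property gives $w\to u$. Finally, $\min\{1,\|x-v\|\}=\|w-v\|\to0$, so $x\to u$. ∎

This is the whole proof of the main theorem. The rest of the section recovers the other two theorems of [9], which concern the following a posteriori choice of $\alpha$. Let $\gamma_n=\sup_{y\in Q}\gamma_n(y)$.

**The rule** ([9]). Fix $0<p<1$, $q>0$, $a_0>0$, $c_1,c_2>1$ and $d_2\ge d_1>1$. A number $\tilde\alpha=\alpha(h,n)>0$ is accepted if
$$\tilde\alpha\ge(c_1h+c_2\gamma_n)^p,\qquad d_1h^p\le\tilde\alpha^{1+q}\big(a_0+\|x^h_{\tilde\alpha,n}\|\big)\le d_2h^p .$$

As in [9], statements about the rule refer to pairs $(h,n)$ for which such a number exists.

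**Theorem 2.** *If $h\to0$ and $\tilde\alpha$ satisfies the rule, then $x^h_{\tilde\alpha,n}\to u$.*

*Proof.* The rule implies
$$(h+\gamma_n)^p\le\tilde\alpha\le Ch^{p/(1+q)}. \tag{2.3}$$
Hence $\tilde\alpha\to0$ and $(h+\gamma_n)/\tilde\alpha\le\tilde\alpha^{1/p-1}\to0$, and Theorem 1 applies. ∎

Convergence rates also come from (2.1). If $N=0$, read $\lambda_1=1$ below.

**Theorem 3.** *Suppose that:*

*(i) inequality (1.3) holds for $y'=u$ and all $y$ near $u$;*

*(ii) $A_0$ is continuously Fréchet differentiable near $u$, and for some $\tau>0$ and all $y$ near $u$,*
$$\|A_0(y)-A_0'(u)(y-u)\|\le\tau\|A_0(y)\|;$$

*(iii) $U(u)=A_0'(u)^*z$ for some $z\in X$.*

*Then, for parameters as in Theorem 1,*
$$\|x^h_{\alpha,n}-u\|=O\Big((h/\alpha)^{1/(s-1)}+\big(\alpha+\alpha^{\lambda_1-1}\gamma_n(u)\big)^{1/s}\Big). \tag{2.4}$$
*In particular, if $h\to0$ and $\tilde\alpha$ satisfies the rule, then*
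$$\|x^h_{\tilde\alpha,n}-u\|=O(h^{\eta_1}),\qquad \eta_1=\min\Big\{\frac{1-p}{s-1},\ \frac{\lambda_1p}{s(1+q)}\Big\}. \tag{2.5}$$

*Proof.* Keep the notation $x,v,w$, and put $e=\|x-u\|$ and $\gamma=\gamma_n(u)$. By Theorem 1, $e\to0$. So we may assume that $w=x$, and also that $h,\gamma\le\alpha\le1$.

By (ii), $A_0$ has a Lipschitz constant $L>0$ on a ball about $u$. Since $A_0(u)=0$,
$$\varphi_0(v)\le\langle A_0(v),v-u\rangle\le L\gamma^2\le L\alpha\gamma .$$
Moreover $\sum_{j\ge1}\alpha^{\lambda_j}\varphi_j(v)\le C\alpha^{\lambda_1}\gamma$ by (L), $\|v\|^2\le\|u\|^2+C\gamma$, and $h\|x-v\|\le he+\alpha\gamma$. Insert these bounds in (2.1), drop the nonnegative terms with $\varphi_j(x)$, $j\ge1$, and divide by $\alpha$. As $\gamma\le\alpha^{\lambda_1-1}\gamma$, we get
$$\frac{\varphi_0(x)}\alpha+\frac12\|x\|^2-\frac12\|u\|^2\le C\Big(\frac h\alpha\,e+\alpha^{\lambda_1-1}\gamma\Big). \tag{2.6}$$

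We now bound the left side from below. Let $b=\|A_0(x)\|$ and $t=b/L$, so that $t\le e\to0$. For every unit vector $d$, the Lipschitz bound gives
$$0\le\varphi_0(x-td)\le\varphi_0(x)-t\langle A_0(x),d\rangle+\tfrac12Lt^2 .$$
Optimizing over $d$ yields $\varphi_0(x)\ge b^2/(2L)$. Next, by (i),
$$\frac12\|x\|^2-\frac12\|u\|^2=\int_0^1\langle U(u+\sigma(x-u)),x-u\rangle\,d\sigma\ge\langle U(u),x-u\rangle+\frac ms\,e^s .$$
By (iii) and (ii),
$$\langle U(u),x-u\rangle=\langle A_0'(u)(x-u),z\rangle\ge-cb,\qquad c=(1+\tau)\|z\| .$$
The left side of (2.6) is therefore at least
$$\frac ms\,e^s+\frac{b^2}{2L\alpha}-cb\ \ge\ \frac ms\,e^s-\frac{c^2L}2\,\alpha .$$
Consequently
$$e^s\le C\,\frac h\alpha\,e+C\big(\alpha+\alpha^{\lambda_1-1}\gamma\big).$$
One of the two terms on the right is at least $e^s/2$, which proves (2.4).

Finally, $\alpha+\alpha^{\lambda_1-1}\gamma\le2\alpha^{\lambda_1}$. Under the rule, (2.3) gives $h/\tilde\alpha\le h^{1-p}$ and $\tilde\alpha^{\lambda_1}\le Ch^{\lambda_1p/(1+q)}$. This proves (2.5). ∎

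**Remarks.**

1. Theorem 3 of [9] gives the bound $O((h+\gamma_n)^{\eta_1}+\gamma_n^{\eta_2})$ with a certain $\eta_2>0$. (The symbol $\mu_1$ in its statement is the $\lambda_1$ of its proof.) Estimate (2.5) implies that bound. It does not need the assumptions made there that $U$ is Hölder continuous and that the perturbed operators map $X_n$ into $X_n^*$.

2. Suppose that $h+\gamma_n\to0$ and that $\alpha$ is of exact order $(h+\gamma_n)^\eta$, $0<\eta<1$. Under (i)–(iii), estimate (2.4) gives the rate $O((h+\gamma_n)^{\theta_1})$ with $\theta_1=\min\{(1-\eta)/(s-1),\lambda_1\eta/s\}$. This implies the a priori estimate of [9].

3. Estimate (1.4) is used in [9] but does not follow from the hypotheses listed there. Take $X=\ell^2$ with the coordinate projections, a vector $u$ of infinite support, and $\varphi_j(y)=\frac23\|y-u\|^{3/2}$. Then $\|A_j(P_nu)-A_j(u)\|=\gamma_n(u)^{1/2}$. The proof of Theorem 1 avoids this gap because it needs a Lipschitz bound only for the functionals, and (L) always supplies one.

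4. Theorem 1 covers $X=\ell^r$ for $2<r<\infty$, where the global condition (1.3) fails. Indeed, taking $y'=0$ forces $s=2$. For $y,y'=(1,\pm t,0,\dots)$ with small $t>0$, the left side of (1.3) is at most $4t^r$, while $\|y-y'\|^2=4t^2$.

## 3. AN APPLICATION

Let $f_0,\dots,f_N:X\to\mathbb R$ be convex and lower semicontinuous, and consider the problem
$$\text{minimize } f_N(y)\quad\text{subject to}\quad f_j(y)\le0,\quad j=0,\dots,N-1. \tag{3.1}$$
Following [9], put $\varphi_N=f_N$ and $\varphi_j=\max\{0,f_j\}$ for $j<N$. Assume that some feasible point minimizes $f_N$ on the whole of $X$. This restriction is needed for the reduction, and under it $Q$ is nonempty and equals the solution set of (3.1).

The functionals $\varphi_j$ may be nondifferentiable even when the $f_j$ are smooth, so Theorem 1 does not apply as stated. Its proof still works for the classical variational form of the method. Let $f_j^h:X\to\mathbb R$ be convex and lower semicontinuous, with $|f_j^h(y)-f_j(y)|\le hg(\|y\|)$, and define
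$$F^h=\sum_{j<N}\alpha^{\lambda_j}\max\{0,f_j^h\}+\alpha^{\lambda_N}f_N^h+\frac\alpha2\|\cdot\|^2 .$$
This functional is continuous, coercive and strictly convex, so it has a unique minimizer $x$ on $X_n$.

**Corollary.** *Under these assumptions, if $\alpha\to0$ and $(h+\gamma_n(u))/\alpha\to0$, then $x$ converges in norm to the solution $u$ of (3.1) of least norm.*

*Proof.* Subtract $\inf_Xf_N$ from $f_N$ and $f_N^h$, and define $\Phi,F,v,w$ as in Section 2. Since $F^h(x)\le F^h(v)$ and $w\in[v,x]$, convexity gives $F^h(w)\le F^h(v)$. As $v$ and $w$ are bounded, it follows that $F(w)\le F(v)+Ch$. This yields (2.2), and the rest of the proof of Theorem 1 uses no derivatives. ∎
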